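\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\P{\operatorname{\mathbf{P}}}
\def\E{\operatorname{\mathbf{E}}}
\def\R{\mathbb{R}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\ind{\mathbf{1}}
\def\tod{\stackrel{d}{\to}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A necessary and sufficient condition for asymptotic independence of maxima and minima of nonnegatively correlated Gaussian arrays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Consider a centred Gaussian triangular array with nonnegative covariances whose row maxima converge in distribution after linear normalization. We prove that the normalized maxima and minima are asymptotically independent if and only if the covariance function, evaluated at the locations of the maxima of two independent copies of a row, is negligible in probability compared with the squared scaling constant. No stationarity, decay of correlations or particular limit law is assumed. The proof rests on a two-sided, dimension-free bound for the dependence that involves only marginal distribution functions. For stationary sequences with nonnegative nonincreasing correlations, Berman's condition turns out to be necessary as well as sufficient. For nonnegatively correlated rows with a transitive symmetry group, the dependence equals the ratio of the variances of the mean and the maximum, up to logarithmic factors. This gives the asymptotic independence of the highest and lowest energies of the even $p$-spin models.

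{\bf Keywords.}~~Gaussian triangular arrays; maximum and minimum; asymptotic independence; Berman's condition; Gaussian correlation inequality.
\end{quote}

\section{Introduction}
\label{sec1}

Let $\{\xi_{ni},1\le i\le N_n,n\ge1\}$ be a triangular array whose rows $\boldsymbol{\xi}_n$ are centred Gaussian vectors, and let $\rho_n(i,j)=\E\xi_{ni}\xi_{nj}$. We always assume that the rows are \emph{regular}: the variances are positive and no two different entries have correlation $\pm1$. Put
\[
M_n=\max_{1\le i\le N_n}\xi_{ni},\qquad m_n=\min_{1\le i\le N_n}\xi_{ni},
\]
and let $I_n$ be the almost surely unique index at which $M_n$ is attained. The dependence between the two extremes is measured by
\[
\Delta_n=\sup_{u,v\in\R}\big|\P(M_n\le u,m_n\le v)-\P(M_n\le u)\P(m_n\le v)\big| .
\]

For a standard stationary Gaussian sequence with correlations $r_k$, Berman (1964) proved that $M_n$ has a Gumbel limit on the scale $(2\log n)^{-1/2}$ if
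\begin{equation}\label{berman}
\lim_{n\to\infty}r_n\log n=0 .
\end{equation}
Under the same condition $\Delta_n\to0$; see Davis (1979), and for continuous time Berman (1971) and Leadbetter et al. (1983). Hashorva and Weng (2013) and Liao and Peng (2015) obtained the asymptotic independence of componentwise maxima and minima for the bivariate arrays of H\"usler and Reiss (1989). Lu and Peng (2016) found the same factorization, with second-order terms, for independent vectors with unequal correlations $1-m(i/n)/\log n$, where $m$ is positive and continuous.

In these works the joint limit is computed and then seen to be a product. The result of Lu and Peng (2016) suggests that the factorization has a cause of its own, since the two factors depend on $m$ while the product form does not. It also has limits. If $r_n\log n\to\gamma>0$, a common normal shift enters the limit (Mittal and Ylvisaker, 1975), and it moves both extremes. This raises the question of exactly when the two extremes are asymptotically independent, and whether this can be decided without knowing their limit law.

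We answer this question for all arrays satisfying
\begin{equation}\label{pos}
\rho_n(i,j)\ge0\quad\mbox{for all }i,j\mbox{ and }n .
\end{equation}
Let $(\tilde I_n,\tilde M_n)$ be an independent copy of $(I_n,M_n)$. If $(M_n-b_n)/a_n$ converges in distribution, we show that the normalized maximum and minimum are independent in the limit if and only if
\begin{equation}\label{crit}
\rho_n(I_n,\tilde I_n)/a_n^2\to0\quad\mbox{in probability}.
\end{equation}
In the classical setting $a_n^{-2}=2\log n$ and $|I_n-\tilde I_n|$ is of order $n$, so \eqref{crit} may be read as the exact form of \eqref{berman}. We also give a criterion that needs no normalization, and explicit consequences for stationary sequences and for symmetric rows. The latter cover spin glasses, whose extremes are far from those of independent variables. To our knowledge, no necessary and sufficient condition was available for dependent arrays of this generality.

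The main tool is the comparison inequality of Theorem \ref{th1}. Its lower bound for the dependence belongs to the line of Talagrand (1996) and Keller et al. (2014), and follows by the method of De et al. (2020). The upper bound is the new part. We derive it from the monotonicity that Royen (2014) established in his proof of the Gaussian correlation inequality. That inequality concerns symmetric convex sets. Nakamura and Tsuji (2025) extended it to convex sets with a common Gaussian barycentre; see also Ammari (2026). For a centred row, however, the events $\{M_n\le u\}$ and $\{m_n\ge-u\}$ have opposite barycentres. We reach them by duplicating the variables and rotating the two copies, a classical device which is also used by Milman (2025) and by Nakamura and Tsuji (2025).

The mean of the variable in \eqref{crit} has appeared before. The covariance inequality of Hu (1997) for convex functions yields $\Cov(M_n,m_n)\le\E\rho_n(I_n,\tilde I_n)$, an integrated relative of our upper bound. Li and Muirhead (2026) identify $\E\rho_n(I_n,\tilde I_n)$ as the variance of the best linear approximation of $M_n$. They use it in the opposite regime, where it dominates and $M_n$ is asymptotically normal.

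Section \ref{sec2} states the results, and all proofs are collected in Section \ref{sec3}.

\section{Main results}
\label{sec2}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\Psi(w)=w/\log^2(1/w)$ for $0<w<1$ and $\Psi(0)=0$; this function is increasing. The letter $c$ denotes a positive universal constant, and inequalities between vectors are componentwise. We begin with the comparison inequality.

\begin{theorem}\label{th1}
Let $\mathbf X$ and $\mathbf Y$ be jointly Gaussian vectors, each of them regular, with $\rho_{ij}=\Cov(X_i,Y_j)\ge0$ for all $i,j$. For vectors of levels $\mathbf u,\mathbf v$ put
\[
F=F(\mathbf u)=\P(\mathbf X\le\mathbf u),\quad G=G(\mathbf v)=\P(\mathbf Y\ge-\mathbf v),\quad J=\P(\mathbf X\le\mathbf u,\mathbf Y\ge-\mathbf v)
\]
and
\[
W=\sum_{i,j}\rho_{ij}\,\frac{\partial F}{\partial u_i}\,\frac{\partial G}{\partial v_j}.
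\]
Then $0\le W\le1/(2\pi)$, $J^2\ge F^2G^2-2W$, and
\begin{equation}\label{two}
c\,\Psi(W)\le FG-J\le\min\Big\{\sqrt{2W},\ \frac{2W}{FG}\Big\},
\end{equation}
where the last fraction is omitted if $FG=0$.
\end{theorem}

\begin{remark}
For standard entries, $\partial F/\partial u_i=\varphi(u_i)\P(\mathbf X\le\mathbf u\mid X_i=u_i)$. The usual normal comparison lemma replaces conditional probabilities of this kind by one, which loses too much when exceedances come in large clusters. The constant $2$ in $J^2\ge F^2G^2-2W$ is optimal: for two standard variables whose correlation tends to zero, $F^2G^2-J^2\sim2FGW$. A logarithm is needed on the left of \eqref{two}. Indeed, if $\mathbf X=\mathbf Y$ has $n$ independent standard entries and all levels equal $\Phi^{-1}(1-1/n)$, then $FG-J\sim e^{-2}/n$ and $W\sim2e^{-2}(\log n)/n$. We do not claim that the square of the logarithm is optimal.
\end{remark}

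Our main result is the following characterization. Its second part extends the independence to all extreme order statistics and their locations.

\begin{theorem}\label{th2}
Assume \eqref{pos}, and let $(M_n-b_n)/a_n\tod\zeta$ for some $a_n>0$, $b_n\in\R$ and a real random variable $\zeta$.
\begin{itemize}
\item[(i)] Condition \eqref{crit} holds if and only if
\begin{equation}\label{joint}
\Big(\frac{M_n-b_n}{a_n},\frac{-m_n-b_n}{a_n}\Big)\tod(\zeta,\tilde\zeta),
\end{equation}
where $\tilde\zeta$ is an independent copy of $\zeta$.
\item[(ii)] Let $z_{ni}$ be points of a compact metric space $\mathcal Z$, and define the point processes
\[
\eta_n^{\pm}=\sum_i\delta_{(z_{ni},\,(\pm\xi_{ni}-b_n)/a_n)}
\]
on $\mathcal Z\times(-\infty,\infty]$. If \eqref{crit} holds and $\eta_n^+\tod\eta$ in the vague topology, then $(\eta_n^+,\eta_n^-)$ converges in distribution to a pair of independent copies of $\eta$.
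\end{itemize}
\end{theorem}

\begin{remark}
Assumption \eqref{pos} cannot be dropped. Let the $n$th row consist of $n$ independent standard pairs with correlation $-1+1/n$. The maximum has a Gumbel limit with $a_n=(2\log n)^{-1/2}$, and $\rho_n(I_n,\tilde I_n)=0$ with probability $1-1/n$. But $(M_n+m_n)/a_n\to0$ in probability, so \eqref{joint} fails.
\end{remark}

The next result needs no normalization. We call two sequences of random variables or vectors \emph{asymptotically independent} if the joint distribution function minus the product of the two marginal ones tends to zero uniformly. Let $F_n$ be the distribution function of $M_n$, and put
\[
\kappa_n=\E\big[\rho_n(I_n,\tilde I_n)F_n'(M_n)F_n'(\tilde M_n)\big].
\]
Let $\tilde{\boldsymbol\xi}_n$ be an independent copy of $\boldsymbol\xi_n$.

\begin{theorem}\label{th3}
Under \eqref{pos} we have $c\,\Psi(\kappa_n)\le\Delta_n\le2\kappa_n^{1/4}$, and the following are equivalent:
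\begin{itemize}
\item[(a)] $M_n$ and $m_n$ are asymptotically independent;
\item[(b)] $\kappa_n\to0$;
\item[(c)] for each $r\in(0,1)$, $M_n$ and the maximum of $r\boldsymbol\xi_n+\sqrt{1-r^2}\,\tilde{\boldsymbol\xi}_n$ are asymptotically independent;
\item[(d)] $M_n$ and $\sum_i\lambda_{ni}\xi_{ni}$ are asymptotically independent for every choice of real numbers $\lambda_{ni}$.
\end{itemize}
\end{theorem}

Property (c) is noise sensitivity. For monotone functions of independent variables, its link with linear statistics goes back to Benjamini et al. (1999), and in the Gaussian case to Keller et al. (2014).

For multivariate arrays the problem reduces to the individual components. In particular, no condition of H\"usler--Reiss type is needed for the factorization.

\begin{corollary}\label{cor1}
Assume \eqref{pos}, and split each row into a fixed number $d$ of nonempty blocks. The vectors $\mathbf M_n=(M_{n1},\dots,M_{nd})$ and $\mathbf m_n=(m_{n1},\dots,m_{nd})$ of block maxima and minima are asymptotically independent if and only if $M_{nl}$ and $m_{nl}$ are asymptotically independent for each $l$.
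\end{corollary}

We now make the criterion explicit in two cases. The first is that of stationary sequences.

\begin{theorem}\label{th4}
Let $\xi_{ni}=\xi_i$, $1\le i\le n$, where $(\xi_i)_{i\in\mathbb Z}$ is a standard stationary Gaussian sequence with correlations $0\le r_k<1$, $k\ge1$. Put $\bar r_n=n^{-1}\sum_{k=0}^{n-1}r_k$.
\begin{itemize}
\item[(i)] If $\bar r_n\log n\to0$, then $\Delta_n\to0$.
\item[(ii)] The converse of (i) holds if $\sqrt{\log n}\,(M_n-b_n)$ is tight for some constants $b_n$.
\item[(iii)] If $r_k$ is nonincreasing, then $\Delta_n\to0$ if and only if \eqref{berman} holds.
\end{itemize}
\end{theorem}

Part (i) does not require $r_k\to0$, or even $\sup_{k\ge1}r_k<1$. For the second case, call a row \emph{homogeneous} if its law is invariant under a transitive group of permutations of the indices.

\begin{theorem}\label{th5}
Assume \eqref{pos}, and let the $n$th row be homogeneous with $N_n\ge2$. Put $\bar\xi_n=N_n^{-1}\sum_i\xi_{ni}$ and $\tau_n=\Var\bar\xi_n/\Var M_n$. Then
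\[
c\,\Psi(\tau_n/12)\le\Delta_n\le\tfrac54\,\tau_n .
\]
In particular, for homogeneous rows $\Delta_n\to0$ if and only if $\tau_n\to0$.
\end{theorem}

\begin{corollary}\label{cor2}
Let $p\ge2$ be even, and let $M_n$ and $m_n$ be the maximum and minimum of
\[
\xi_n(\sigma)=n^{-p/2}\sum_{1\le i_1,\dots,i_p\le n}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad\sigma\in\{-1,1\}^n,
\]
where the coefficients are independent standard normal variables. Then $\Delta_n=O(n^{1-p/2})$ for $p\ge4$. For $p=2$, the Sherrington--Kirkpatrick model, $\Delta_n=O(n^{-4/15})$.
\end{corollary}

The case $p=2$ uses a variance bound from the preprint of Aronow and Lopatto (2026).

Finally, whatever dependence there is nearly disappears when we condition on a slightly noisy observation of the row.

\begin{theorem}\label{th6}
Assume \eqref{pos}. Let $0<\varepsilon<1$, and let $\mathcal G$ be the $\sigma$-field generated by $\sqrt{1-\varepsilon}\,\boldsymbol\xi_n+\sqrt\varepsilon\,\tilde{\boldsymbol\xi}_n$. Then for all $n$, $u$ and $v$,
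\[
\E\big|\P(M_n\le u,m_n\le v\mid\mathcal G)-\P(M_n\le u\mid\mathcal G)\P(m_n\le v\mid\mathcal G)\big|\le\sqrt{\varepsilon/\pi}.
\]
\end{theorem}

The order $\sqrt\varepsilon$ is attained by a single variable with $u=v=0$.

\section{Proofs}
\label{sec3}

Let $g$ and $\tilde g$ be independent standard Gaussian vectors in $\R^k$, and put $g_r=rg+\sqrt{1-r^2}\,\tilde g$. For measurable $f,h:\R^k\to[0,1]$ write $\mu(f)=\E[gf(g)]$ and
\begin{equation}\label{psi}
\psi(r)=\E f(g)h(g_r)=\sum_{l\ge0}r^l\,\E f_l(g)h_l(g),\qquad0\le r\le1,
\end{equation}
where $f_l,h_l$ are the components of degree $l$ in the Hermite expansions. The absolute values of the coefficients sum to at most one, and $\psi'(0)=\mu(f)\cdot\mu(h)$. For a unit vector $\theta$ we have $\theta\cdot\mu(f)\le\E(\theta\cdot g)_+$, so $|\mu(f)|\le(2\pi)^{-1/2}$. If $f$ and $h$ are smooth with bounded derivatives, integration by parts gives $\mu(f)=\E\nabla f(g)$ and $\psi'(r)=\E\nabla f(g)\cdot\nabla h(g_r)$.

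We use two known results.
\begin{itemize}
\item[(R)] \emph{If $f$ and $h$ are continuous, even and log-concave, then $\psi$ is nondecreasing on $[0,1]$.} This is due to Royen (2014). Section 2 of Lata{\l}a and Matlak (2017) shows that the probability of a symmetric box, for a centred Gaussian vector with covariance blocks $C_{11},rC_{12},C_{22}$, is nondecreasing in $r\in[0,1]$. The stated form follows by writing closed symmetric convex sets as countable intersections of strips and integrating over level sets.
\item[(S)] \emph{If $P(t)=t+\sum_{l\ge2}c_lt^l$ and $1+\sum_{l\ge2}|c_l|\le K$ with $K\ge3/2$, then $\sup_{[0,1]}|P|\ge c/\log^2K$.} This is Lemma 13 of De et al. (2020).
\end{itemize}

The first lemma removes the symmetry assumption from (R).

\begin{lemma}\label{le1}
Let $f,h:\R^k\to[0,1]$ be log-concave and smooth with bounded derivatives. For $0<r<1$ put $\alpha=\E[\nabla f(g)h(g_r)]$ and $\beta=\E[f(g)\nabla h(g_r)]$. Then $\psi(r)\psi'(r)\ge\alpha\cdot\beta$.
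\end{lemma}

\noindent{\bf Proof.} Let $(x,y)$ and $(\tilde x,\tilde y)$ be independent copies of $(g,g_r)$. Expanding the product shows that
\begin{equation}\label{dup}
2(\psi\psi'-\alpha\cdot\beta)=\E\big[\big(f(\tilde x)\nabla f(x)-f(x)\nabla f(\tilde x)\big)\cdot\big(h(\tilde y)\nabla h(y)-h(y)\nabla h(\tilde y)\big)\big].
\end{equation}
The pairs $(s,t)=(x+\tilde x,y+\tilde y)/\sqrt2$ and $(z,w)=(x-\tilde x,y-\tilde y)/\sqrt2$ are again independent copies of $(g,g_r)$. Define
\[
f^s(z)=f\Big(\frac{s+z}{\sqrt2}\Big)f\Big(\frac{s-z}{\sqrt2}\Big),\qquad
h^t(w)=h\Big(\frac{t+w}{\sqrt2}\Big)h\Big(\frac{t-w}{\sqrt2}\Big).
\]
The two vectors in \eqref{dup} are $\sqrt2\,\nabla f^s(z)$ and $\sqrt2\,\nabla h^t(w)$. For fixed $s,t$ the functions $f^s$ and $h^t$ are even and log-concave. The conditional expectation of $\nabla f^s(z)\cdot\nabla h^t(w)$ given $(s,t)$ is the derivative at $r$ of the function \eqref{psi} formed with $f^s$ and $h^t$. It is nonnegative by (R).
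\qed

\medskip
Write $X_i=\E X_i+x_i\cdot g$ and $Y_j=\E Y_j+y_j\cdot g$ with fixed vectors $x_i,y_j\in\R^k$.

\begin{lemma}\label{le2}
Suppose that $x_i\cdot y_j\ge0$ for all $i,j$. Let $f(g)=U(\mathbf X)$ and $h(g)=V(-\mathbf Y)$, where $U$ and $V$ take values in $[0,1]$, are log-concave and nonincreasing in each variable, and are almost surely continuous at $\mathbf X$ and $-\mathbf Y$, respectively. Put $w=-\mu(f)\cdot\mu(h)$. Then $-\mu(f)$ is a nonnegative combination of the $x_i$, $0\le w\le1/(2\pi)$, $\psi$ is nonincreasing, and
\begin{equation}\label{key}
(\psi(r)-\psi(1))^2\le\psi(r)^2-\psi(1)^2\le2(1-r)w,\qquad0\le r\le1 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Convolution with a centred Gaussian density preserves the assumptions on $U$ and $V$ (Pr\'ekopa, 1973). As its variance tends to zero, $\psi(r)$, $\mu(f)$ and $\mu(h)$ converge, and the conclusions pass to the limit. So we may assume that $U$ and $V$ are smooth with bounded derivatives. Then
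\[
\nabla f=-\sum_iA_ix_i,\qquad\nabla h=\sum_jB_jy_j,
\]
where $A_i(g)=-\partial_iU(\mathbf X)\ge0$ and $B_j(g)=-\partial_jV(-\mathbf Y)\ge0$. This gives the claim on $\mu(f)$, and also $\psi'\le0$ and $w\ge0$. The upper bound on $w$ follows from $|\mu(f)|,|\mu(h)|\le(2\pi)^{-1/2}$. Since $0\le f,h\le1$, Lemma \ref{le1} yields
\[
-\psi\psi'\le\sum_{i,j}(x_i\cdot y_j)\E[A_i(g)h(g_r)]\E[f(g)B_j(g_r)]\le\sum_{i,j}(x_i\cdot y_j)\E A_i(g)\E B_j(g)=w .
\]
Integration over $[r,1]$ gives the second inequality in \eqref{key}. The first holds because $\psi(r)\ge\psi(1)\ge0$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} Apply Lemma \ref{le2} to $f=\ind\{\mathbf X\le\mathbf u\}$ and $h=\ind\{-\mathbf Y\le\mathbf v\}$, so that $\psi(0)=FG$ and $\psi(1)=J$. By regularity, $F$ is continuously differentiable, with
\begin{equation}\label{piv}
\frac{\partial F}{\partial u_i}=\varphi_i(u_i)\P(X_j\le u_j\mbox{ for all }j\ne i\mid X_i=u_i),
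\end{equation}
where $\varphi_i$ is the density of $X_i$. The vector $\mu(f)$ is the gradient at zero of $z\mapsto\E f(g+z)=F((u_i-x_i\cdot z)_i)$. Hence $\mu(f)=-\sum_ix_i\,\partial F/\partial u_i$. In the same way $\mu(h)=\sum_jy_j\,\partial G/\partial v_j$, so $w=W$. Now \eqref{key} with $r=0$ gives $F^2G^2-J^2\le2W$ and both upper bounds in \eqref{two}.

If $W=0$, the lower bound is the monotonicity of $\psi$. If $W>0$, apply (S) to $P(t)=(\psi(0)-\psi(t))/W$ with $K=1/W\ge2\pi$. By monotonicity, $\sup_{[0,1]}|P|=(FG-J)/W$.
\qed

\medskip
We record what Theorem \ref{th1} says for $\mathbf X=\mathbf Y=\boldsymbol\xi_n$, often omitting the index $n$. Write $\xi_{ni}=x_i\cdot g$. Let $p_i(u)$ be the derivative \eqref{piv} with all levels equal to $u$. Then
\begin{equation}\label{dens}
\P(I_n=i,M_n\in du)=p_i(u)\,du,\qquad F_n'(u)=\sum_ip_i(u).
\end{equation}
Put $\mu_u=\mu(\ind\{M_n\le u\})=-\sum_ip_i(u)x_i$ and
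\begin{align*}
W_n(u,v)&=\mu_u\cdot\mu_v=\sum_{i,j}\rho_n(i,j)p_i(u)p_j(v),\qquad W_n^*=\sup_uW_n(u,u),\\
D_n(u,v)&=F_n(u)F_n(v)-\P(M_n\le u,-m_n\le v).
\end{align*}
We have $\Delta_n=\sup|D_n|$ and, by the Cauchy--Schwarz inequality, $W_n\le W_n^*$. Therefore
\begin{equation}\label{DW}
c\,\Psi(W_n)\le D_n\le\sqrt{2W_n},\qquad c\,\Psi(W_n^*)\le\Delta_n\le\sqrt{2W_n^*}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} Dividing the row by $a_n$, we may assume $a_n=1$. Put $T(g)=\max_ix_i\cdot g-b_n$. The variables $T=T(g)$ form a tight sequence, and with $I=I_n$,
\begin{equation}\label{sub}
T(g+z)\ge T(g)+x_I\cdot z\quad\mbox{for all }z\in\R^k .
\end{equation}

Suppose first that \eqref{joint} holds. Then $D_n(b_n+s,b_n+t)\to0$ for all $s,t$ outside a countable set, and by \eqref{DW} the same is true of $W_n$. By \eqref{dens} and bounded convergence, for every $R>0$,
\[
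\E\big[\rho_n(I,\tilde I);\,|M_n-b_n|\le R,|\tilde M_n-b_n|\le R\big]=\int_{-R}^R\int_{-R}^RW_n(b_n+s,b_n+t)\,ds\,dt\to0 .
\]
Markov's inequality and tightness give \eqref{crit}.

From now on assume \eqref{crit}. We proceed in four steps.

\smallskip
\emph{Step 1: uniform integrability after a truncation.} We claim that for every $\varepsilon>0$ there are a constant $C$, independent of $n$, and weights $\omega_i=\omega_{ni}\in[0,1]$ such that
\begin{equation}\label{weights}
\E\omega_I\ge1-\varepsilon,\qquad\E\big[\omega_I\omega_{\tilde I}\,\rho_n(I,\tilde I)^2\big]\le4C^2 .
\end{equation}
We use a minimax argument of the kind familiar from factorization theorems (Maurey, 1974).

Let $\mathcal S$ be the set of positive semidefinite $k\times k$ matrices with Hilbert--Schmidt norm $\|\Theta\|\le1/2$. Let $\Theta\in\mathcal S$ have eigenvalues $\lambda_l$. The density of the law of $g+\Theta^{1/2}\tilde g$ with respect to that of $g$ has second moment $\prod_l(1-\lambda_l^2)^{-1/2}\le(3/4)^{-1/2}$. Hence $\P(g+\Theta^{1/2}\tilde g\in B)\le2\P(g\in B)^{1/2}$ for every Borel set $B$. Given $g$, the variable $x_I\cdot\Theta^{1/2}\tilde g$ is centred normal with variance $x_I\cdot\Theta x_I$. So \eqref{sub} gives
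\begin{align*}
(1-\Phi(1))\P(x_I\cdot\Theta x_I>C,\ T\ge-R)&\le\P\big(T(g+\Theta^{1/2}\tilde g)>\sqrt C-R\big)\\
&\le2\P(T>\sqrt C-R)^{1/2}.
\end{align*}
By tightness we can choose $R$, and then $C$, so that $\P(x_I\cdot\Theta x_I>C)\le\varepsilon$ for all $n$ and all $\Theta\in\mathcal S$.

Let $\Omega$ be the compact convex set of all $\omega\in[0,1]^{N_n}$ with $\E\omega_I\ge1-\varepsilon$. For each $\Theta\in\mathcal S$, the weights $\omega_i=\ind\{x_i\cdot\Theta x_i\le C\}$ belong to $\Omega$ and satisfy $\E[\omega_I\,x_I\cdot\Theta x_I]\le C$. This expectation is bilinear in $(\omega,\Theta)$. By the minimax theorem, a single $\omega\in\Omega$ satisfies the bound for all $\Theta\in\mathcal S$. In other words, the positive semidefinite matrix $A=\E[\omega_Ix_Ix_I^{\top}]$ satisfies $\operatorname{tr}(\Theta A)\le C$ on $\mathcal S$. Taking $\Theta$ proportional to $A$ gives $\|A\|\le2C$. Since $\|A\|^2$ is the second expectation in \eqref{weights}, the claim follows.

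\smallskip
\emph{Step 2: shifts do not move the maximum.} Call a sequence of nonrandom vectors $\theta=\theta_n$ \emph{admissible} if $|\theta|\le1$ and $x_i\cdot\theta\ge0$ for all $i$. The variables $\omega_I\omega_{\tilde I}\rho_n(I,\tilde I)$ are bounded in $L^2$ and tend to zero in probability. Therefore
\[
|\E\omega_Ix_I|^2=\E[\omega_I\omega_{\tilde I}\,\rho_n(I,\tilde I)]\to0 .
\]
For admissible $\theta$ and $\delta>0$ it follows that
\[
\P(x_I\cdot\theta>\delta)\le\E(1-\omega_I)+\delta^{-1}\E[\omega_I\,x_I\cdot\theta]\le\varepsilon+o(1).
\]
Thus $x_I\cdot\theta\to0$ in probability. By \eqref{sub}, for every fixed $t>0$,
\begin{equation}\label{shift}
0\le T(g)-T(g-t\theta)\le t\,x_I\cdot\theta\to0\quad\mbox{in probability}.
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{joint}.} Consider a sequence of functions $f(g)=U_n(\boldsymbol\xi_n)$, with $U_n$ as in Lemma \ref{le2}, such that
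\begin{equation}\label{insens}
\E f(g-t\theta)-\E f(g)\to0\quad\mbox{for all }t>0\mbox{ and all admissible }\theta .
\end{equation}
We show that $\mu(f)\to0$. We may ignore the $n$ with $\mu(f)=0$. The vector $\theta=-\mu(f)/|\mu(f)|$ is a nonnegative combination of the $x_i$, so it is admissible by \eqref{pos}. Moreover,
\[
\E f(g-t\theta)-\E f(g)=t|\mu(f)|+\E\big[f(g)\big(e^{-t\theta\cdot g-t^2/2}-1+t\theta\cdot g\big)\big].
\]
For $0<t\le1$ the last term has absolute value at most $(e^{t^2}-1-t^2)^{1/2}\le t^2$. Hence $\limsup|\mu(f)|\le t$ for every such $t$, and $\mu(f)\to0$.

If $\P(\zeta=s)=0$, then $f=\ind\{T\le s\}$ satisfies \eqref{insens} by \eqref{shift}. So $\mu_{b_n+s}\to0$, and \eqref{DW} gives $\sup_vD_n(b_n+s,v)\to0$. Since $-m_n$ has the law of $M_n$, this proves \eqref{joint} and completes part (i).

\smallskip
\emph{Step 4: proof of (ii).} Let $\theta$ be admissible and $R>0$. Put
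\[
\Gamma=\max\{x_i\cdot\theta:\ \xi_{ni}-b_n\ge-R\},
\]
with $\max\emptyset=0$. The law of $g+t\theta$ has a density with second moment at most $e^{t^2}$ with respect to that of $g$. So \eqref{shift} also gives $T(g+t\theta)-T(g)\to0$ in probability, and
\[
t\Gamma\le|T(g+t\theta)|+R=|T(g)|+R+o_{\P}(1).
\]
Since $T$ is tight and $t$ can be arbitrarily large, $\Gamma\to0$ in probability.

Let $\mathcal H$ be the convex cone of finite sums $H(z,x)=\sum_le_l(z)(x-s_l)_+$, with $e_l\ge0$ continuous on $\mathcal Z$ and $s_l\in\R$. Such an $H$ vanishes for $x\le-R$ for some $R$, and is $L$-Lipschitz in $x$ for some $L$. The function $f(g)=\exp(-\eta_n^+(H))$ is of the form required in Lemma \ref{le2}, and
\[
0\le f(g-t\theta)-f(g)\le Lt\,\Gamma\,\eta_n^+(\mathcal Z\times[-R,\infty]).
\]
The last factor is tight, so \eqref{insens} holds and $\mu(f)\to0$. By \eqref{key},
\begin{equation}\label{lap}
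\Cov\big(e^{-\eta_n^+(H_1)},e^{-\eta_n^-(H_2)}\big)\to0\quad\mbox{for all }H_1,H_2\in\mathcal H .
\end{equation}

The pairs $(\eta_n^+,\eta_n^-)$ are tight. Let $(\eta^+,\eta^-)$ be a subsequential limit. Both components have the law of $\eta$, and they have no points at level $\infty$ because $T$ is tight. At such point measures, integration of $H\in\mathcal H$ is vaguely continuous. So the covariance in \eqref{lap} vanishes for $(\eta^+,\eta^-)$. Since $\mathcal H$ is a convex cone, uniqueness of multivariate Laplace transforms shows that the families $(\eta^+(H))_{H\in\mathcal H}$ and $(\eta^-(H))_{H\in\mathcal H}$ are independent. The span of $\mathcal H$ contains every product of a continuous function of $z$ and a continuous, piecewise linear, compactly supported function of $x$. Hence these families generate the $\sigma$-fields of $\eta^+$ and $\eta^-$, which are therefore independent.
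\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} By \eqref{dens}, $\kappa_n=\E W_n(M_n,\tilde M_n)\le W_n^*$. So the lower bound follows from \eqref{DW}.

For the upper bound write $D_n(u,v)=d(F_n(u),F_n(v))$, where $st-d(s,t)$ is the copula of $(M_n,-m_n)$. By \eqref{DW},
\[
\int_0^1\int_0^1d(s,t)^2\,ds\,dt=\E D_n(M_n,\tilde M_n)^2\le2\kappa_n .
\]
The function $d$ is $1$-Lipschitz in each variable, vanishes on the boundary of the unit square, and has maximum $\Delta_n$. The $\ell^1$-ball of radius $\Delta_n/2$ about a maximizer therefore lies in the square, and $d\ge\Delta_n/2$ on it. Its area is $\Delta_n^2/2$. Hence $\Delta_n^4/8\le2\kappa_n$. This proves the upper bound, and with it the equivalence of (a) and (b).

Let $f=\ind\{M_n\le u\}$ and $S_{n,u}(z)=\sum_{l\ge1}z^l\E f_l(g)^2$. By \eqref{psi} and the Cauchy--Schwarz inequality, (c) is equivalent to
\begin{equation}\label{ns}
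\sup_uS_{n,u}(r)\to0\quad\mbox{for every }r\in(0,1).
\end{equation}

Assume (a). For $h(g)=f(-g)$ we have $\psi(r)-\psi(0)=S_{n,u}(-r)$. Since $\psi$ is monotone, $|S_{n,u}|\le\Delta_n$ on $[-1,0]$. For any levels $u_n$, the functions $S_{n,u_n}$ are analytic and bounded by one in the open unit disc. By Vitali's theorem they tend to zero throughout the disc. This gives \eqref{ns}.

Assume \eqref{ns}, and let $h(g)=\ind\{\theta\cdot g\le v\}$ with $|\theta|=1$. Then
\[
|\Cov(f(g),h(g))|\le\P(h(g)\ne h(g_r))+|\Cov(f(g),h(g_r))|\le\pi^{-1}\arccos r+S_{n,u}(r^2)^{1/2}.
\]
Letting $n\to\infty$ and then $r\to1$ gives (d).

Assume (d). Take any levels $u_n$, and unit vectors $\theta_n$ with $\theta_n\cdot\mu_{u_n}=|\mu_{u_n}|$ in the span of the $x_i$. Then $\theta_n\cdot g$ is a linear combination of the $\xi_{ni}$, and
\[
|\mu_{u_n}|=\int_{\R}\Cov\big(\ind\{M_n\le u_n\},\ind\{\theta_n\cdot g>v\}\big)\,dv\to0,
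\]
because the integrand tends to zero and is dominated by $1-\Phi(|v|)$. So $W_n^*\to0$, and (a) follows from \eqref{DW}.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.} Only sufficiency needs proof. Let $p_i^{(l)}$ and $W_{nl}^*$ be the quantities $p_i$ and $W_n^*$ of the $l$th block alone. By \eqref{DW}, $W_{nl}^*\to0$. Apply Theorem \ref{th1} to the whole row, with levels $u_l$ and $v_l$ on the $l$th block. By \eqref{piv}, $\partial F/\partial u_i\le p_i^{(l)}(u_l)$ for $i$ in that block, and likewise for $G$. By \eqref{pos} and the Cauchy--Schwarz inequality, $W\le(\sum_l\sqrt{W_{nl}^*})^2$. So the covariance of the indicators of $\{\mathbf M_n\le\mathbf u\}$ and $\{\mathbf m_n\ge-\mathbf v\}$ tends to zero uniformly, also when some levels are infinite. Inclusion--exclusion gives the same for the distribution functions.
\qed

\medskip
For the next proofs put $Q_n=\sup_uF_n'(u)$. If the entries have unit variance, then
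\begin{equation}\label{anti}
F_n'(u)\le1+u_+,\qquad Q_n\le1+\sqrt{2\log N_n}.
\end{equation}
We recall the argument of Chernozhukov et al. (2015). The ratio
\[
p_i(u)/\varphi(u)=\P\big(\xi_{nj}-\rho_n(i,j)\xi_{ni}\le(1-\rho_n(i,j))u\mbox{ for all }j\big)
\]
is nondecreasing in $u$. So $1\ge\int_u^\infty F_n'\ge F_n'(u)(1-\Phi(u))/\varphi(u)$, and Mills' inequality gives the first bound. The second follows by using $F_n'\le N_n\varphi$ for $u\ge\sqrt{2\log N_n}$.

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.} Let $S_l=\xi_1+\dots+\xi_l$, so that $\|S_l\|_2\le l\min\{1,\sqrt{2\bar r_l}\}$.

(i) We dominate the location of the maximum by a mixture of uniform laws; related bounds are given by Samorodnitsky and Shen (2013). Fix $u\ge0$ and put
\[
\nu(j,l)=\varphi(u)\P(\xi_s\le u\mbox{ for }-j\le s\le l\mid\xi_0=u).
\]
This function is symmetric and nonincreasing in both arguments, and $p_i(u)=\nu(i-1,n-i)$. Let $n'=\lceil n/2\rceil$ and $q_i=\nu(i-1,n'-1)$ for $1\le i\le n'$. For these $i$ we have $n-i\ge n'-1\ge n'-i$, so
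\[
p_{n+1-i}(u)=p_i(u)\le q_i\le\nu(i-1,n'-i).
\]
Put $q_{n'+1}=0$ and $\delta_l=q_l-q_{l+1}\ge0$. By \eqref{dens} and \eqref{anti},
\[
\sum_l\delta_l=q_1\le\varphi(u),\qquad\sum_ll\delta_l=\sum_iq_i\le F_{n'}'(u)\le1+u .
\]
Since the correlations are nonnegative, the variance of a nonnegative combination of the $\xi_i$ is nondecreasing in its coefficients. Using time reversal, and splitting the sum over $l$ at $L=e^{u^2/4}$, we obtain
\begin{align*}
\sqrt{W_n(u,u)}=\Big\|\sum_{i\le n}p_i(u)\xi_i\Big\|_2&\le2\Big\|\sum_{i\le n'}q_i\xi_i\Big\|_2\le2\sum_l\delta_l\|S_l\|_2\\
&\le2L\varphi(u)+2(1+u)\sup_{l>L}\sqrt{2\bar r_l}.
\end{align*}
The last expression does not depend on $n$. It tends to zero as $u\to\infty$, since $\sup_{l>L}\bar r_l=o(u^{-2})$.

For $u\le u_0$, the Cauchy--Schwarz inequality gives $W_n(u,u)=|\mu_u|^2\le F_n(u_0)$. By \eqref{psi}, the indicators of $\{\xi_i>u_0\}$ and $\{\xi_j>u_0\}$ have covariance at most $r_{|i-j|}$. Chebyshev's inequality then gives $F_n(u_0)\le2\bar r_n/(1-\Phi(u_0))^2\to0$. Hence $W_n^*\to0$, and $\Delta_n\to0$ by \eqref{DW}.

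(ii) We have $\Cov(\xi_i,S_{2n})\ge n\bar r_n$ for $1\le i\le n$, and $\Var S_{2n}\le4\Var S_n\le8n^2\bar r_n$. The Cauchy--Schwarz inequality, applied to $\sum_ip_i(u)\xi_i$ and $S_{2n}$, yields
\begin{equation}\label{low}
W_n^*\ge Q_n^2\,\bar r_n/8 .
\end{equation}
The tightness assumption implies $\liminf Q_n/\sqrt{\log n}>0$. If $\Delta_n\to0$, then $W_n^*\to0$ by \eqref{DW}, and so $\bar r_n\log n\to0$.

(iii) Condition \eqref{berman} implies $\bar r_n\log n\to0$, so it is sufficient by (i). Conversely, let $\Delta_n\to0$. Since $r_n\le\bar r_n$, \eqref{DW} and \eqref{low} show that $\varepsilon_n=Q_n\sqrt{r_n}\to0$.

Let $M_n^*=\max_{2n<i\le3n}\xi_i$, and let $Z_1,Z_2$ be independent standard normal variables, independent of the sequence. The covariances between the blocks $[1,n]$ and $(2n,3n]$ are at most $r_n$. We compare with two independent blocks to which the same variable $\sqrt{r_n}Z_1$ is added. The inequality of Slepian (1962) gives
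\[
\P(M_n+\sqrt{r_n}Z_1\le u,\ M_n^*+\sqrt{r_n}Z_2\le u)\le\E\big[F_n(u-\sqrt{r_n}Z_1)^2\big].
\]
Since $F_n$ is $Q_n$-Lipschitz, removing $Z_1$ and $Z_2$ changes each side by at most $2\varepsilon_n$. Hence $F_{3n}(u)\le F_n(u)^2+4\varepsilon_n$ for all $u$.

Let $t_n$ be a median of $M_n$, so that $0\le t_n\le\sqrt{2\log(2n)}$. Taking $u=t_{3n}$ gives $F_n(t_{3n})\ge0.7$ for large $n$. Therefore $Q_n(t_{3n}-t_n)\ge0.2$, and
\[
\sqrt{r_n}\le5\varepsilon_n(t_{3n}-t_n).
\]
Sum this over $n=3^j$ with $K/2\le j\le K$. The differences telescope and $r_n$ is nonincreasing, so
\[
\tfrac12K\sqrt{r_{3^K}}=o(t_{3^{K+1}})=o(\sqrt K).
\]
Thus $r_{3^K}=o(1/K)$, and monotonicity gives \eqref{berman}.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th5}.} A density with supremum $Q$ and variance $s^2$ satisfies $Q^2s^2\ge1/12$, the uniform law being extremal. If the density is log-concave, then also $Q^2s^2\le1$ (Lov\'asz and Vempala, 2007, Lemma 5.5).

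By homogeneity $p_i(u)=F_n'(u)/N_n$. So $W_n^*=Q_n^2\Var\bar\xi_n\ge\tau_n/12$, and the lower bound follows from \eqref{DW}.

For the upper bound, note that $\Cov(\xi_{ni},\bar\xi_n)$ does not depend on $i$ and hence equals $\Var\bar\xi_n$. So the vector with entries $\xi_i^\circ=\xi_{ni}-\bar\xi_n=x_i^\circ\cdot g$ is independent of $\bar\xi_n$. It is homogeneous, its entries are almost surely distinct, and $\sum_ix_i^\circ=0$. Let $M^\circ$ and $m^\circ$ be its maximum and minimum, and let $F^\circ$ be the distribution function of $M^\circ$. We claim that
\begin{equation}\label{pqd}
\P(M^\circ\le s,-m^\circ\le t)\ge F^\circ(s)F^\circ(t)\quad\mbox{for all }s,t .
\end{equation}
This is a case of the theorem of Nakamura and Tsuji (2025). It also follows from Lemma \ref{le1}, applied to $f=\prod_i\Phi((s-\xi_i^\circ)/\delta)$ and $h=\prod_i\Phi((t+\xi_i^\circ)/\delta)$. By homogeneity, $\alpha$ is a multiple of $\sum_ix_i^\circ=0$. So $\psi(1)\ge\psi(0)$, and we let $\delta\to0$.

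By homogeneity again, $M^\circ$ has the law of $\xi_1^\circ$ conditioned on the convex cone $\{\xi_1^\circ\ge\xi_j^\circ\mbox{ for all }j\}$. Its density is therefore log-concave (Pr\'ekopa, 1973). Aronow and Lopatto (2026) use symmetry in a similar way. It follows that $F^\circ$ is Lipschitz with constant $(\Var M^\circ)^{-1/2}$, where $\Var M^\circ=\Var M_n-\Var\bar\xi_n$. Conditioning on $\bar\xi_n$ and using \eqref{pqd}, we get
\[
D_n(u,v)\le-\Cov\big(F^\circ(u-\bar\xi_n),F^\circ(v+\bar\xi_n)\big)\le\frac{\Var\bar\xi_n}{\Var M^\circ}=\frac{\tau_n}{1-\tau_n}.
\]
This is at most $5\tau_n/4$ if $\tau_n\le1/5$. For larger $\tau_n$ the trivial bound $\Delta_n\le1/4$ suffices.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2}.} The covariance is $(\sigma\cdot\sigma'/n)^p\ge0$. After identifying $\sigma$ with $-\sigma$, the row is regular and homogeneous with $N_n=2^{n-1}$. The variance of $\bar\xi_n$ is the $p$th moment of the mean of $n$ independent signs, which is $O(n^{-p/2})$. By \eqref{anti}, $1/\Var M_n\le12Q_n^2=O(n)$. So $\tau_n=O(n^{1-p/2})$, and Theorem \ref{th5} applies.

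For $p=2$ we have $\Var\bar\xi_n=1/n$ and $M_n=\bar\xi_n+\sqrt{2/n}\,G_n$. Here
\[
G_n=\max_\sigma n^{-1/2}\sum_{i<j}\frac{g_{ij}+g_{ji}}{\sqrt2}\,\sigma_i\sigma_j
\]
is independent of $\bar\xi_n$. Theorem 1.3 of Aronow and Lopatto (2026) gives $\liminf n^{-4/15}\Var G_n>0$. Hence $\tau_n\le1/(2\Var G_n)=O(n^{-4/15})$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th6}.} Let $f=\ind\{M_n\le u\}$ and $h=\ind\{m_n\ge v\}$. The expression inside the absolute value equals $-\Cov(f,h\mid\mathcal G)$. Given $\mathcal G$, the row is Gaussian with covariance $\varepsilon\rho_n$, so this expression is nonnegative by Theorem \ref{th1}. Two conditionally independent samples of the row are jointly centred Gaussian with cross-covariance $(1-\varepsilon)\rho_n$. The expectation in the theorem is therefore $\psi(1-\varepsilon)-\psi(1)$. By \eqref{key} it is at most $\sqrt{2\varepsilon w}\le\sqrt{\varepsilon/\pi}$.
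\qed

\end{document}
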